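# A Short Convergence Proof for the Lipschitz Pool Adjacent Violators Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** The Lipschitz pool adjacent violators (LPAV) algorithm of Yeganova and Wilbur fits a nondecreasing sequence with bounded slopes to $N$ ordered observations. Their main result is that, for positive weights and nonnegative slope bounds, it finds the weighted least-squares fit in $O(N^2)$ arithmetic operations.

We give a short, self-contained proof of this result. It rests on one exchange argument, which shows that lowering the upper bounds on the increments of a fit cannot decrease any increment, except down to its new bound. This justifies the tying step of the algorithm, and its mirror image justifies the pooling step. No multipliers, duality or structure theory of blocks and knots are needed.

**Keywords** Isotonic regression · Lipschitz constraint · PAV algorithm · Exchange argument

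## 1 Introduction

In many regression problems, all that is known about the response is that it increases with the predictor and cannot increase too fast. Let the data be $\{(s_i,w_i,p_i)\}_{i=1}^N$, with positions $s_1<\dots<s_N$, weights $w_i>0$ and real observations $p_i$. Given slope bounds $\lambda_i\ge0$, put $c_i=\lambda_i(s_{i+1}-s_i)$ and write $\Delta y_i=y_{i+1}-y_i$. Isotonic regression under the Lipschitz constraint is the problem

$$\min\ F(y)=\sum_{i=1}^N w_i(p_i-y_i)^2,\qquad \text{s.t.}\quad 0\le\Delta y_i\le c_i,\quad i=1,\dots,N-1. \tag{1}$$

Without the upper bounds, the pool adjacent violators (PAV) algorithm [1, 2] solves the problem in linear time [3]. For (1), Yeganova and Wilbur [4] introduced LPAV. It runs PAV, fixes every increment that is too large at its upper bound, and repeats. A fixed increment is never released, so the difficulty is to show that these decisions are right. The proof in [4] develops irreducible blocks, tight knots and tight solutions, and follows the signs of spring forces through five theorems.

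Problem (1) can also be solved by dynamic programming, in near-linear time with suitable data structures [5, 6]. Those are different algorithms, and their analyses do not address the convergence of LPAV. Closer to LPAV are the active-set methods for M-matrices. Han and Curtis [7] prove a pooling algorithm for ordinary isotonic regression correct by passing to the dual and invoking the convergence theorem of [8]. Nested schemes for two-sided problems of this type appear in [9, 10]. To treat LPAV in that way, one would have to construct the dual, supply a comparison principle for it, and identify the dual iterates with those of the algorithm.

In this paper, we prove the result of [4] in its full generality by comparing two primal solutions directly. The proof consists of one exchange argument and two short inductions, and it uses no cited result, not even the correctness of PAV. The underlying ideas have precedents. Showing that a violated constraint is active at the optimum is a classical way to justify PAV [2] and variable-fixing methods [11]. Moving two optimal solutions toward each other is a standard device in network flows [12], discrete convex analysis [13] and resource allocation [14]. Our contribution is to choose an exchange that settles both loops of LPAV at once.

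Section 2 proves the comparison theorem. Section 3 applies it to PAV on knots, and Section 4 applies it to LPAV. The main proof ends with Theorem 4.1. We then show that the quadratic bound is attained, recover the tightness theorems of [4], and close with some remarks.

## 2 Regression with Bounded Increments

We call the pair $[i,i+1]$ *junction* $i$. For bounds $a_i\le b_i$, where $a_i=-\infty$ and $b_i=+\infty$ are allowed, let $P(a,b)$ be the problem

$$\min\ F(y),\qquad\text{s.t.}\quad a_i\le\Delta y_i\le b_i,\quad i=1,\dots,N-1.$$

The feasible set is nonempty, closed and convex, and $F$ is strictly convex and coercive. Hence there is exactly one solution. In particular:

**(U)** If the feasible set is made smaller but still contains the solution, then the solution does not change.

The next theorem compares the solutions when bounds are tightened on one side only.

**Theorem 2.1** *Let $y$ solve $P(a,b)$.*

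(i) *If $z$ solves $P(a,b')$ with $b'\le b$, then $\Delta z_k\ge\min(\Delta y_k,b'_k)$ at every junction $k$.*

(ii) *If $z$ solves $P(a',b)$ with $a'\ge a$, then $\Delta z_k\le\max(\Delta y_k,a'_k)$ at every junction $k$.*

*Proof* Changing the signs of the observations, the solutions and the bounds turns (ii) into (i), so we prove (i). Suppose that it fails at $k$, so that

$$a_k\le\Delta z_k<\min(\Delta y_k,b'_k). \tag{2}$$

Put $d=y-z$. Let $L$ be the longest run of consecutive indices ending at $k$ on which $d<0$. Let $R$ be the longest run starting at $k+1$ on which $d>0$. Since $d_k<d_{k+1}$, at least one of these runs is nonempty. Define $v$ to be $-1$ on $L$, $+1$ on $R$, and $0$ elsewhere.

Then $\Delta v_k>0$. Any other junction $i$ with $\Delta v_i\ne0$ lies at the left end of $L$ or at the right end of $R$. There $\Delta v_i=-1$, and $\Delta d_i<0$ because the run cannot be extended. Thus

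$$a_i\le\Delta y_i<\Delta z_i\le b'_i\le b_i. \tag{3}$$

By (2) and (3), for small $\varepsilon>0$ the vector $y-\varepsilon v$ is feasible for $P(a,b)$, and $z+\varepsilon v$ is feasible for $P(a,b')$. But expanding the squares gives

$$F(y-\varepsilon v)+F(z+\varepsilon v)-F(y)-F(z)=-2\varepsilon\sum_{i\in L\cup R}w_i\,(|d_i|-\varepsilon), \tag{4}$$

which is negative for small $\varepsilon$. This contradicts the optimality of $y$ or of $z$. □

## 3 Pool Adjacent Violators on Knots

Let $T$ be a set of junctions, called *tied*. The maximal runs of points joined by tied junctions are the *knots* of [4]. Denote by $y^T$ the solution of the problem

$$P_T:\qquad\min\ F(y),\qquad\text{s.t.}\quad\Delta y_i=c_i\ \ (i\in T),\qquad\Delta y_i\ge0\ \ (i\notin T).$$

For $T=\emptyset$, this is ordinary isotonic regression.

To solve $P_T$, PAV keeps a set $S$ of *pooled* junctions, disjoint from $T$ and initially empty. Its current estimate $x$ is the solution of

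$$\min\ F(x),\qquad\text{s.t.}\quad\Delta x_i=c_i\ \ (i\in T),\qquad\Delta x_i=0\ \ (i\in S). \tag{5}$$

This estimate is explicit. Call a maximal run of points joined by junctions of $S\cup T$ a *block*, and put $H_i=\sum_{j\in T,\,j<i}c_j$. The constraints in (5) say that $x-H$ is constant on each block $B$. Therefore

$$x_i=H_i+m(B)\quad(i\in B),\qquad m(B)=\frac{\sum_{i\in B}w_i(p_i-H_i)}{\sum_{i\in B}w_i}. \tag{6}$$

At the junction $k$ between consecutive blocks $B$ and $B'$, we have $\Delta x_k=m(B')-m(B)$. The two blocks are *adjacent violators* if $\Delta x_k\le0$. As long as such a pair exists, PAV pools one by adding $k$ to $S$.

**Theorem 3.1** *For every $T$ and every order of pooling, PAV stops after at most $N-1$ poolings, with $x=y^T$.*

*Proof* Put $z=y^T$. We show by induction that $\Delta z_i=0$ for all $i\in S$. This holds when $S$ is empty. If it holds for the current $S$, then by (U) the vector $z$ solves the problem obtained from (5) by raising the lower bounds outside $S\cup T$ from $-\infty$ to $0$. At the junction $k$ that is pooled next, Theorem 2.1(ii) gives

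$$0\le\Delta z_k\le\max(\Delta x_k,0)=0,$$

which completes the induction. Each pooling enlarges $S$, so there are at most $N-1$ of them. At the end, $x$ satisfies the raised bounds, and $x=z$ by (U). □

### 3.1 PAV Algorithm

Keep the blocks and the junctions between them in a doubly linked list, and store the numerator and denominator of (6) with each block. Testing or pooling at a junction then takes constant time.

Step 1. Set $S:=\emptyset$. Compute $H$ and the two sums for each knot.
Step 2. Put all junctions outside $T$ in a queue.
Step 3. While the queue is nonempty, remove a junction $k$ from it. If $k\notin S$ and the blocks at $k$ are adjacent violators, execute:
&emsp;Step 3A. Add $k$ to $S$ and merge the two blocks, adding their sums.
&emsp;Step 3B. Enqueue the junctions, at most two, that border the new block.
Step 4. Return the vector (6).

A pooling can create violations only at the junctions enqueued in Step 3B, so none remains when the queue is empty. At most $3(N-1)$ entries are ever enqueued. Hence $y^T$ is computed with $O(N)$ operations and storage. The implementation in [4] schedules the poolings with two queues. By Theorem 3.1, the schedule does not affect the output.

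## 4 Pool Adjacent Violators with the Lipschitz Constraint

Call a junction $k$ a *Lipschitz violator* of $y$ if $\Delta y_k>c_k$. LPAV starts from $T=\emptyset$ and computes $y^T$ by PAV. It adds all Lipschitz violators of $y^T$ to $T$, and repeats until there are none. We can now prove the main result of [4].

**Theorem 4.1** *For any weights $w_i>0$ and slope bounds $\lambda_i\ge0$, LPAV stops after the initial run of PAV and at most $N-1$ further runs. It returns the unique solution of* (1), *using $O(N^2)$ arithmetic operations and $O(N)$ storage.*

*Proof* Let $z$ solve (1). We show by induction that $\Delta z_i=c_i$ for all $i\in T$. This holds when $T$ is empty. If it holds for the current $T$, then by (U) the vector $z$ solves the problem obtained from $P_T$ by lowering the upper bounds outside $T$ from $+\infty$ to $c_i$. At every Lipschitz violator $k$ of $y^T$, Theorem 2.1(i) gives

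$$c_k\ge\Delta z_k\ge\min(\Delta y^T_k,c_k)=c_k,$$

which completes the induction. Lipschitz violators lie outside $T$, so each repetition enlarges $T$, and there are at most $N-1$ repetitions. At the end, $y^T$ satisfies the lowered bounds, and $y^T=z$ by (U). Each run of PAV, together with the scan for violators, takes $O(N)$ operations and storage by Sect. 3.1. □

The quadratic bound is attained. Take $w_i=c_i=1$, with $p_i=i$ for $i<N$ and $p_N=N+1$. Suppose that the last $r$ points form one knot and no other junction is tied. Then (6) gives $x_i=i+1/r$ on that knot and $x_i=i$ elsewhere. No pooling occurs, and for $r<N$ the only Lipschitz violator is junction $N-r$. So LPAV passes through $r=1,\dots,N$, and its $r$th run of PAV handles $N-r+1$ knots.

### 4.1 LPAV Algorithm

Step 1. Set $T:=\emptyset$.
Step 2. Compute $y:=y^T$ as in Sect. 3.1.
Step 3. Set $V:=\{k:\Delta y_k>c_k\}$.
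Step 4. If $V$ is empty, return $y$. Otherwise, set $T:=T\cup V$ and go to Step 2.

The proof of Theorem 4.1 applies unchanged if Step 4 ties only a nonempty subset of $V$.

### 4.2 Tight Solutions

The analysis in [4] passes through two statements about the intermediate solutions, Theorems 4.2 and 4.3 of that paper. We did not need them above, but they too follow from Theorem 2.1. Call $y^T$ *tight* if releasing any tied junction produces a violation there, that is, if $\Delta y^{T\setminus\{k\}}_k>c_k$ for every $k\in T$.

**Theorem 4.2** *Let $j$ be a Lipschitz violator of $y^T$, and put $T'=T\cup\{j\}$. Every other Lipschitz violator of $y^T$ is a Lipschitz violator of $y^{T'}$. If $y^T$ is tight, so is $y^{T'}$.*

*Proof* Put $y=y^T$, and let $z$ solve $P_T$ with the upper bound at $j$ lowered to $c_j$. Theorem 2.1(i) gives $\Delta z_j=c_j$, so $z=y^{T'}$ by (U). It also gives $\Delta z_k\ge\Delta y_k$ for $k\notin T'$. This proves the first assertion.

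Now let $y$ be tight. Releasing $j$ from $T'$ produces a violation by hypothesis. For $k\in T$, put $x=y^{T\setminus\{k\}}$ and $u=y^{T'\setminus\{k\}}$. We know that $\Delta x_k>c_k$, and we must show that $\Delta u_k>c_k$. If $\Delta x_j>c_j$, this is the first assertion applied to $T\setminus\{k\}$.

Otherwise $\Delta x_j\le c_j<\Delta y_j$, so some point $q\ne y$ of the segment $[x,y]$ has $\Delta q_j=c_j$. This point is feasible for $P_{T'\setminus\{k\}}$ and has $\Delta q_k>c_k$. The feasible sets defining $x$, $y$ and $z$ are nested and $y\ne z$, so $F(x)\le F(y)<F(z)$. By the optimality of $u$ and convexity,

$$F(u)\le F(q)\le F(y)<F(z).$$

If $\Delta u_k\le c_k$, some point of $[u,q]$ would have increment $c_k$ at $k$. That point would be feasible for $P_{T'}$, with value less than $F(z)$, which is impossible. □

## 5 Concluding Remarks

Pooling and tying are correct for the same reason. When an estimate violates bounds on one side only, each violated bound is active in the solution being sought. PAV uses this for the lower bounds and LPAV for the upper bounds.

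The quadratic form of $F$ matters only for formula (6) and the running time. Suppose that $F(y)=\sum_i f_i(y_i)$, with each $f_i:\mathbb R\to\mathbb R$ strictly convex and coercive. The left side of (4) is still negative, because on $L\cup R$ the values $y_i$ and $z_i$ move toward each other by equal small amounts. So both algorithms remain correct, with the same bounds on the numbers of poolings and runs, once $m(B)$ is defined as the minimizer of $m\mapsto\sum_{i\in B}f_i(H_i+m)$. The running time then depends on the cost of these one-dimensional minimizations.
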